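# Exact Approximation Thresholds for the Constrained News-Vendor Minimizing a General Risk Criterion of the Total Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Gotoh and Takano reduced the constrained multi-product news-vendor problem under the conditional value-at-risk (CVaR) to a linear program, and observed that other common criteria destroy convexity. We determine how far their tractability result extends, for the total cost, equally likely scenarios and arbitrary linear constraints. For every nonnegative criterion that is continuous in distribution, stable under small relative errors and efficiently computable, we give a formula for the infimum of the approximation ratios attainable in polynomial time, assuming P ≠ NP. The criterion need not be convex. If the ratios between unit shortage and excess costs are bounded, an approximation scheme exists exactly when the criterion is monotone. If they are unrestricted, one exists exactly when the criterion is consistent with second order stochastic dominance. For the mean plus $\lambda$ standard deviations, the threshold is $(1+\sqrt{1+\lambda^2})/2$ in both cases.

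**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), mean-risk model, stochastic dominance, hardness of approximation

## 1 Introduction

Consider a manager who orders many perishable products under shared constraints, using a list of demand scenarios. Each order produces a distribution of cost, and the manager needs a criterion for ranking these distributions. Gotoh-Takano [9] show that if the criterion is the CVaR, or a mixture of the CVaR and the mean, a single linear program (LP) finds the best order.

They contrast this with two older proposals (see Lau [10]). The probability of meeting a target is not a convex criterion, and they regard it as very hard to handle. The standard deviation is convex but not monotone. They give an example in which it is a nonconvex function of the order, and suggest that the downside nature of a risk measure is crucial. These observations leave open how well such criteria can be optimized by other means.

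The closest earlier result is due to Ahmed [1], who proves that mean-variance optimization is NP-hard for very simple stochastic programs and identifies mean-risk objectives which preserve convexity. Takriti-Ahmed [18] point out that a non-monotone criterion can reward wasteful recourse. Choi-Ruszczyński-Zhao [7] establish convexity of the multi-product news-vendor problem under law-invariant coherent risk measures, and Benati-Rizzi [5] prove NP-hardness of portfolio selection under the value-at-risk (VaR). These works concern convexity or exact optimization. To our knowledge, no tight approximation ratio was known for the mean-standard deviation news-vendor, and no classification of general criteria was known.

In this paper, we find the approximation threshold of every criterion of the total cost that satisfies Assumptions 2.1 and 2.2 below. Scenarios are equally likely, and the feasible orders form an arbitrary polytope. The answer depends on whether the ratios between unit shortage and excess costs are bounded by a constant.

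If they are bounded, nonconvexity of the criterion is no obstacle. Polynomially many LPs produce a list of orders which matches any feasible order within a factor $1+\varepsilon$ in *every* scenario. Hence even the VaR has a polynomial-time approximation scheme. On the other hand, any failure of monotonicity rules out such a scheme unless P = NP.

If the ratios are unrestricted, LPs can still match all the CVaRs of an unknown optimal order, and we prove that no polynomial-time method can guarantee more. Take any two cost distributions such that the first has no larger CVaR than the second at any level. It is NP-hard to distinguish instances in which some order nearly has the second distribution from those in which every order nearly has the first.

Section 2 defines the problem and the thresholds. Section 3 gives the algorithms. Section 4 proves the matching lower bounds, states the main result (Proposition 4.3), and evaluates the thresholds of familiar criteria. Section 5 contains some remarks.

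## 2 Constrained News-Vendor Problem with a General Criterion

### 2.1 Notation

An instance consists of the following rational data:

$E_i>0$ : cost per unit of excess of product $i$, for $i=1,\dots,n$

$U_i>0$ : cost per unit of shortage of product $i$

$\xi_1,\dots,\xi_K\in\mathbb R^n_+$ : equally likely demand scenarios (repetitions are allowed)

$X\subset\mathbb R^n_+$ : a nonempty polytope of feasible orders, given by linear inequalities.

With $[t]^+:=\max\{t,0\}$, the total cost of [9] is

$$\mathcal Q(x,\xi):=\sum_{i=1}^n\big(E_i[x_i-\xi_i]^++U_i[\xi_i-x_i]^+\big).$$

We call $\mathcal Q(x):=(\mathcal Q(x,\xi_k))_{k=1}^K$ the *cost vector* of $x$. A vector is regarded as a random variable with equally likely entries. Inequalities, maxima and minima of vectors are taken entrywise.

A *criterion* $\rho$ assigns a number $\rho(Z)\ge0$ to every nonnegative vector $Z$ of any length. We study the problem

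$$\left|\ \begin{array}{ll}\text{minimize}&\rho(\mathcal Q(x))\\ \text{subject to}&x\in X.\end{array}\right.\tag{1}$$

For a fixed rational $\kappa\ge1$, let $\mathrm{NV}_\kappa$ be the class of instances with $1/\kappa\le U_i/E_i\le\kappa$ for all $i$. Let $\mathrm{NV}_\infty$ be the class of all instances.

A *$\gamma$-approximation* is a polynomial-time algorithm which returns a feasible order of value at most $\gamma$ times the optimum. An *approximation scheme* provides one for each fixed $\gamma>1$.

**Assumption 2.1** *If $Z^1,Z^2,\dots$ are uniformly bounded and converge in distribution to $Z$, then $\rho(Z^j)\to\rho(Z)$. In particular, $\rho(Z)$ depends only on the distribution of $Z$.*

**Assumption 2.2** *For every $\eta>0$ the following hold.*

*(i) There is $\varepsilon>0$, independent of $K$, such that $Z/(1+\varepsilon)\le Y\le(1+\varepsilon)Z$ implies $\rho(Y)\le(1+\eta)\rho(Z)$.*

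*(ii) For rational $Z$, the value $\rho(Z)$ can be computed within a factor $1+\eta$ in polynomial time.*

The lower bounds do not use Assumption 2.2. Its part (i) holds for every monotone, positively homogeneous criterion. It also holds for $\rho=\mathbb E+\lambda\sigma$, where $\sigma$ is the standard deviation and $\lambda\ge0$. Indeed, $|Y-Z|\le\varepsilon Z$ gives

$$|\rho(Y)-\rho(Z)|\le\varepsilon\,\mathbb EZ+\lambda\varepsilon\sqrt{\mathbb EZ^2}\le\varepsilon(1+\lambda)\rho(Z).$$

For the mean plus $\lambda$ times the absolute deviation $\mathbb E|Z-\mathbb EZ|$, the corresponding bound is $\varepsilon(1+2\lambda)\rho(Z)$.

### 2.2 Two Relations between Cost Vectors

Let $Z,Z'\in\mathbb R_+^K$. For finite $\kappa$, we write $Z\preceq_\kappa Z'$ if there is a number $r\ge0$ such that

$$0\le Z'_k-Z_k\le r\le Z'_k+\kappa Z_k\qquad\text{for all }k.\tag{2}$$

Let $S_j(Z)$ be the sum of the $j$ largest entries of $Z$, so that $S_j(Z)/j$ is the CVaR at level $1-j/K$. We write $Z\preceq_\infty Z'$ if

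$$S_j(Z)\le S_j(Z')\qquad\text{for all }j.\tag{3}$$

This is second order stochastic dominance for costs ([14]). In both cases, we define

$$\Gamma_\kappa(\rho):=\inf\{\gamma\ge1\mid \rho(Z)\le\gamma\,\rho(Z')\ \text{ for all $K$ and all } Z\preceq_\kappa Z'\},\tag{4}$$

with $\inf\emptyset=\infty$.

We will use a standard consequence of (3). Choose $c\ge0$ so that $\max\{Z,c\}$ has the same mean as $Z'$, and let $j_0$ be the number of entries of $Z$ above $c$. Then $S_j(\max\{Z,c\})\le S_j(Z')$ for $j\le j_0$, with equality at $j=K$. Between $j_0$ and $K$ the left side is affine in $j$ and the right side is concave, so the inequality holds for all $j$. The Hardy-Littlewood-Pólya theorem on majorization ([13]) therefore gives

$$Z\le\max\{Z,c\}=\Pi Z'\quad\text{for a doubly stochastic matrix }\Pi.\tag{5}$$

## 3 Minimization of a General Criterion by Linear Programs

In this section, we compute short lists of orders which do not depend on $\rho$. Problem (1) is then treated by evaluating $\rho$ on the list. As in [9], upper bounds on $\mathcal Q(x,\xi_k)$ become linear constraints after variables for excess and shortage are introduced. The same is true of upper bounds on $S_j(\mathcal Q(x))$, by the formula of Rockafellar-Uryasev [17].

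### 3.1 Bounded Cost Ratio

We seek an approximate Pareto set for the $K$ scenario costs. The general bound of Papadimitriou-Yannakakis [15] on the size of such a set is exponential in the number of objectives. We obtain a polynomial bound by combining the standard representation of $\ell_1$ distances as squared Hilbert distances with a perceptron argument, of the kind Zhang [19] uses for covering numbers. Enumerating a bounded number of data points is also the idea behind the closest string scheme of Li-Ma-Wang [11].

Consider an instance of $\mathrm{NV}_\kappa$ with $\kappa<\infty$, and put $\|v\|_*:=\sum_i(E_i+U_i)|v_i|$. Then

$$\|x-\xi\|_*\le(1+\kappa)\mathcal Q(x,\xi).\tag{6}$$

Fix a base scenario $\xi_o$. Take $n$ copies of the real line, and give the $i$-th copy $E_i+U_i$ times the Lebesgue measure. Let $\varphi(x)$ be the function which, on the $i$-th copy, is the indicator of the interval between $\xi_{o,i}$ and $x_i$. In the resulting $L^2$ space, $\|\varphi(x)\|^2=\|x-\xi_o\|_*$ and

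$$\mathcal Q(x,\xi)=\mathcal Q(x,\xi_o)+\mathcal Q(\xi_o,\xi)-\langle\varphi(x),\varphi(\xi)\rangle.\tag{7}$$

To check (7), consider one product and translate $\xi_o$ to $0$. For $x,\xi\ge0$, the right side is $Ex+U\xi-(E+U)\min\{x,\xi\}=\mathcal Q(x,\xi)$. The case $x,\xi\le0$ is symmetric. For opposite signs, the inner product vanishes and the two costs add.

Let $\varepsilon\in(0,1]$ be rational, and put

$$\tau:=\frac\varepsilon3,\qquad h:=\frac{\tau}{2(1+\kappa)},\qquad T:=\left\lfloor\frac{18(1+\kappa)^2}{\varepsilon^2}\right\rfloor,\qquad\varphi_k:=\varphi(\xi_k).$$

For every choice of $o$, and every sum $g$ of at most $T$ terms of the form $\pm h\varphi_k$, solve the LP

$$\left|\ \begin{array}{ll}\underset{x\in X,\ t\in\mathbb R}{\text{minimize}}&t\\ \text{subject to}&(1-\tau)\mathcal Q(x,\xi_k)\le t+\mathcal Q(\xi_o,\xi_k)-\langle g,\varphi_k\rangle,\quad k=1,\dots,K,\end{array}\right.\tag{8}$$

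and put an optimal $x$ on the list. The inner products are rational combinations of interval lengths, so they are computable in polynomial time.

**Proposition 3.1** *For an instance of $\mathrm{NV}_\kappa$ with $\kappa<\infty$, this list has at most $K(2K+1)^T$ orders. For every $x^*\in X$, it contains an order $x$ with $\mathcal Q(x)\le(1+\varepsilon)\mathcal Q(x^*)$.*

**Proof.** The count is immediate. Let $z:=\mathcal Q(x^*)$, and choose $o$ so that $z_o$ is a smallest entry. By (6) and the triangle inequality,

$$\|\varphi(x^*)\|^2\le(1+\kappa)z_o,\qquad\|\varphi_k\|^2\le(1+\kappa)(z_k+z_o)\le2(1+\kappa)z_k.$$

We claim that one of the enumerated $g$ satisfies

$$|\langle\varphi(x^*)-g,\varphi_k\rangle|\le\tau z_k\qquad\text{for all }k.\tag{9}$$

If $z_o=0$, take $g=0$. Otherwise start from $g=0$. Whenever (9) fails at some $k$, add $\pm h\varphi_k$ to $g$, with the sign of the inner product. This decreases $\|\varphi(x^*)-g\|^2$ by at least

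$$2h\tau z_k-2h^2(1+\kappa)z_k=h\tau z_k\ge h\tau z_o.$$

There are therefore at most $(1+\kappa)/(h\tau)=18(1+\kappa)^2/\varepsilon^2$ steps, which proves the claim.

For this $g$ and $t=z_o$, (7) and (9) place the right side of the $k$-th constraint of (8) between $(1-\tau)z_k$ and $(1+\tau)z_k$. Thus $(x^*,z_o)$ is feasible, and an optimal solution $(x,t)$ has $t\le z_o$. It follows that $\mathcal Q(x)\le\frac{1+\tau}{1-\tau}z\le(1+\varepsilon)z$. □

The order $\varepsilon^{-2}$ of the exponent is necessary for such a list. To see this, index the products by $\omega\in\{-1,1\}^K$, and take $E_\omega=U_\omega=2^{-K}$, $\xi_{k,\omega}=1+\omega_k$ and $X=[0,2]^n$. The order $1+y$ costs $1-\hat y_k$ in scenario $k$, where $\hat y_k:=2^{-K}\sum_\omega y_\omega\omega_k$ and $\sum_k\hat y_k^2\le1$.

Suppose $1\le t:=\lfloor1/(8\varepsilon^2)\rfloor\le K$. For a set $I$ of $t$ scenarios, the choice $y_\omega=\operatorname{sign}\sum_{k\in I}\omega_k$ has $\hat y_k\ge(2t)^{-1/2}$ on $I$, by Khintchine's inequality. Any order matching it within $1+\varepsilon$ has coefficients at least $(8t)^{-1/2}$ on $I$. One order has at most $8t$ such coefficients, so the list needs at least $2^{-8t}\binom Kt$ members.

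For a non-monotone criterion, a smaller cost vector can have a larger value. The triangle inequality limits this effect, and this is the origin of (2).

**Corollary 3.2** *Under Assumptions 2.1 and 2.2, for finite $\kappa$ and every $\gamma>\Gamma_\kappa(\rho)$, Problem (1) has a $\gamma$-approximation on $\mathrm{NV}_\kappa$.*

**Proof.** Fix $\eta>0$ and take a rational $\varepsilon\le1$ as in Assumption 2.2. Let $x^*$ be optimal, and let $x$ be given by Proposition 3.1. Put $Y:=\mathcal Q(x)$, $Y^*:=\mathcal Q(x^*)$ and $r_0:=\mathcal Q(x^*,x)$. The function $\mathcal Q(\cdot,\cdot)$ satisfies the triangle inequality, and $\mathcal Q(\xi,x)\le\kappa\mathcal Q(x,\xi)$. Hence

$$Y^*-Y\le r_0\le Y^*+\kappa Y.$$

Define $r:=r_0/(1+\varepsilon)$, $Z:=\min\{Y,Y^*\}$ and $Z':=\min\{Y^*,Z+r\}$. Since $Y\le(1+\varepsilon)Y^*$ and $Y^*\le Z+r_0$, we have

$$Z\le Y\le(1+\varepsilon)Z,\qquad Z'\le Y^*\le(1+\varepsilon)Z'.$$

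Clearly $0\le Z'-Z\le r$. Also $Y^*+\kappa Z\ge(Y^*+\kappa Y)/(1+\varepsilon)\ge r$, so $Z'+\kappa Z\ge r$. Thus $Z\preceq_\kappa Z'$, and

$$\rho(Y)\le(1+\eta)\rho(Z)\le(1+\eta)\Gamma_\kappa(\rho)\rho(Z')\le(1+\eta)^2\Gamma_\kappa(\rho)\rho(Y^*).$$

Selecting from the list by approximate evaluation loses at most a further factor $(1+\eta)^2$. It remains to take $\eta$ small. □

### 3.2 Unrestricted Cost Ratio

Here we guess the CVaRs of the optimal order, in the way Chakrabarty-Swamy [6] guess the largest coordinates of an optimal cost vector.

Let $L:=\lceil\log_{1+\varepsilon}K\rceil$, and let $J$ be the set of integers $\lceil(1+\varepsilon)^i\rceil\le K$, $i\ge0$. For each nondecreasing sequence $(a_j)_{j\in J}$ in $\{0,\dots,L\}$, solve the LP

$$\left|\ \begin{array}{ll}\underset{x\in X,\ t\in\mathbb R}{\text{minimize}}&t\\ \text{subject to}&S_j(\mathcal Q(x))\le(1+\varepsilon)^{a_j}\,t,\quad j\in J.\end{array}\right.\tag{10}$$

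There are at most $2^{2L+1}$ sequences, a polynomial in $K$ for fixed $\varepsilon$.

Let $z:=\mathcal Q(x^*)$ with $x^*\in X$. If $z=0$, each LP returns an order of zero cost. Otherwise $S_j(z)/S_1(z)\in[1,K]$, and we take $a_j:=\lceil\log_{1+\varepsilon}(S_j(z)/S_1(z))\rceil$. Then $(x^*,S_1(z))$ is feasible, so the optimal $x$ satisfies $S_j(\mathcal Q(x))\le(1+\varepsilon)S_j(z)$ for $j\in J$.

Every $j\le K$ has some $j'\in J$ with $j'\le j\le(1+\varepsilon)j'$. Hence

$$S_j(\mathcal Q(x))\le\frac j{j'}S_{j'}(\mathcal Q(x))\le(1+\varepsilon)^2S_j(z).$$

Together with (4) and Assumption 2.2, this proves the following.

**Proposition 3.3** *For every $x^*\in X$, one of the LPs (10) returns an order $x$ with $\mathcal Q(x)\preceq_\infty(1+\varepsilon)^2\mathcal Q(x^*)$. Consequently, under Assumptions 2.1 and 2.2, Problem (1) has a $\gamma$-approximation on $\mathrm{NV}_\infty$ for every $\gamma>\Gamma_\infty(\rho)$.*

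## 4 Lower Bounds and Exact Thresholds

We say that it is *NP-hard to distinguish* (yes) from (no) if a polynomial-time reduction maps satisfiable formulas to instances with property (yes), and unsatisfiable formulas to instances with property (no).

### 4.1 A System of Capacity Constraints

By *capacity constraints* we mean a system $u\ge0$, $Cu\le b$ with $C$ and $b$ nonnegative.

We start from the *label cover* problem. An instance is a bipartite graph with sides $A$ and $B$, together with a map $\pi_{ab}$ from $\{1,\dots,R\}$ to itself for each edge $ab$. A labeling $l$ of the vertices satisfies $ab$ if $\pi_{ab}(l_a)=l_b$. The PCP theorem [2] and the parallel repetition theorem [16] give the following (see [8] for the regular form).

> For every $\eta>0$ there are constants $R$ and $D$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\eta$. This holds when all vertices of $A$ have the same positive degree and all vertices of $B$ have degree at most $D$.

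The use of such problems for nonconvex optimization over polytopes goes back to Bellare-Rogaway [4]. The encoding below is a biased form of the long code [3]. We write "avg" for the average over the entries of a matrix.

**Proposition 4.1** *Fix integers $0<s<q$ and $\tau>0$, and put $\theta:=s/q$. Given a polytope $P\subset[0,1]^{m\times q}$ described by capacity constraints, it is NP-hard to distinguish:*

*(yes) $P$ contains a 0-1 matrix with exactly $s$ ones in each row;*

*(no) every $u\in P$ satisfies $\operatorname{avg}\,[u-\theta]^+\le2\tau$.*

**Proof.** Take label cover with $\eta=\tau^4/8$. Introduce a variable $u_{a,f}$ for each $a\in A$ and $f\in\mathbb Z_q^R$. A row consists of the $q$ variables with the same $a$ whose vectors $f$ differ by multiples of $(1,\dots,1)$. For a label $l$, let $\chi_l(f)$ be $1$ if $f_l\in\{0,\dots,s-1\}$, and $0$ otherwise.

For $b\in B$, call a choice of labels $(l_a)$ for the neighbors of $b$ *consistent* if all the values $\pi_{ab}(l_a)$ coincide. We require the variables of these neighbors to be nonnegative and bounded above by some convex combination of the vectors $(\chi_{l_a}(f))_{a,f}$ of consistent choices. If there is no consistent choice, we require these variables to vanish.

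This requirement defines a down-closed rational polytope of dimension at most $Dq^R$. It therefore has a description of constant size by capacity constraints. Let $P$ be defined by these constraints for all $b$.

⟨⟨ **case 1.** Some labeling satisfies all edges ⟩⟩ The point $u_{a,f}=\chi_{l_a}(f)$ lies in $P$ and has $s$ ones in each row.

⟨⟨ **case 2.** Every labeling satisfies less than a fraction $\eta$ ⟩⟩ Suppose that $u\in P$ has $\operatorname{avg}\,[u-\theta]^+>2\tau$. Call $a$ *good* if $\mathbb E_f[u_{a,f}-\theta]^+>\tau$, where $f$ is uniform. At least a fraction $\tau$ of $A$ is good. For good $a$, put

$$c_{a,l}:=\mathbb E_f\big[\mathbf 1\{u_{a,f}>\theta\}\,(\chi_l(f)-\theta)\big],\qquad L_a:=\{l\mid c_{a,l}>\tau/2\}.$$

The functions $\chi_l-\theta$ are orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_lc_{a,l}^2\le1$, so $|L_a|\le4/\tau^2$.

For each $b$ with a good neighbor, fix a convex combination that bounds $u$, and regard it as a random consistent choice. Let $\mu_{ab}$ be the distribution of $l_a$, and let $\nu_b$ be that of the common value $\pi_{ab}(l_a)$. For a good neighbor $a$,

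$$\tau<\mathbb E_f[u_{a,f}-\theta]^+\le\sum_l\mu_{ab}(l)\,c_{a,l}\le\frac\tau2+\mu_{ab}(L_a).$$

In particular, $L_a$ is nonempty. Independently, label each good $a$ uniformly from $L_a$ and each such $b$ according to $\nu_b$. Label the other vertices arbitrarily.

Since $\nu_b(\pi_{ab}(l))\ge\mu_{ab}(l)$, an edge at a good $a$ is satisfied with probability at least $\mu_{ab}(L_a)/|L_a|\ge\tau^3/8$. The expected fraction of satisfied edges is then at least $\tau^4/8$, a contradiction. □

Let $P^=$ be the set of $u\in P$ whose rows all sum to $s$. In the yes-case it contains the 0-1 matrix. In the no-case,

$$\operatorname{avg}|u-\theta|=2\operatorname{avg}\,[u-\theta]^+\le4\tau\qquad\text{for all }u\in P^=.\tag{11}$$

If $P^=$ is empty, which an LP detects, we are in the no-case and replace $P^=$ by the single constant matrix $\theta$. So we may assume that $P^=$ is nonempty.

### 4.2 Cost Distributions That Cannot Be Told Apart

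Fix a pair $Z\preceq_\kappa Z'$ and an integer $M\ge1+\max_kZ'_k$. We say that a cost vector $Y$ is *$\delta$-close* to $W\in\{Z,Z'\}$ if $Y\le M$ and some coupling of the two distributions has $\mathbb E|Y-W|\le\delta$.

We construct instances from $P^=$ with $s=1$. In both constructions, $X$ is the image of $P^=$ under an injective rational affine map, so its inequalities can be written down in polynomial time.

**a) Bounded Cost Ratio** All products have $E_i=1$ and $U_i=\kappa$. Take $r$ from (2). We may assume $r>0$. Otherwise $Z=Z'$, and a single product with order $0$ and demand $Z_k/\kappa$ realizes both vectors. Put

$$d:=\frac r{1+\kappa},\qquad w_k:=\frac{Z'_k-Z_k}r\in[0,1],\qquad b_k:=Z_k-(1-w_k)d.$$

The last inequality in (2) says exactly that $b_k\ge0$. After an arbitrarily small change of $Z$ and $Z'$, we may take $d$, $w_k$ and $b_k$ rational.

Introduce one product for each of the $mq$ entries of $u\in P^=$. Its order is $dq\,u_{ji}/(mq)$, and its demand in scenario $k$ is $w_kd/(mq)$. Add one product with order $0$ and demand $b_k/\kappa$. With $\ell(t):=\max\{t,-\kappa t\}$, the cost is

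$$\mathcal Q(x,\xi_k)=b_k+\operatorname{avg}\,\ell(dq\,u-w_kd).$$

⟨⟨ **case 1.** yes ⟩⟩ For the 0-1 matrix, the cost equals

$$b_k+\frac{d(q-w_k)}q+\Big(1-\frac1q\Big)\kappa w_kd=Z'_k-\frac{w_kr}q.$$

⟨⟨ **case 2.** no ⟩⟩ At the constant matrix $1/q$, the cost formula gives $b_k+(1-w_k)d=Z_k$. The function $\ell$ is $\kappa$-Lipschitz, so (11) gives $|\mathcal Q(x,\xi_k)-Z_k|\le4\kappa dq\tau$ for every feasible order.

Choosing first $q$ large and then $\tau$ small makes both errors as small as we wish.

**b) Unrestricted Cost Ratio** Slightly lower $Z$ to a nonnegative rational vector, and slightly raise $Z'$ to a positive rational vector. This preserves (3). By (5), the rational linear system "$\Pi$ is doubly stochastic and $Z\le\Pi Z'$" is feasible, so it has a rational solution. Let $q\ge2$ be a common denominator of its entries.

For each $k$, form a list $(T_{k,i})_{i\in\mathbb Z_q}$ with $q\Pi_{kl}$ copies of $Z'_l$ for each $l$. The whole table $T$ has the distribution of $Z'$, and its $k$-th row has mean at least $Z_k$. Hence there is a rational $a_k\in[0,1/q]$ with

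$$\frac{1/q-a_k}{1-a_k}\sum_iT_{k,i}=Z_k.\tag{12}$$

Index the columns of $u\in P^=$ by $\mathbb Z_q$. The scenarios are the triples $(k,j,t)$, where $j$ is a row of $u$ and $t\in\mathbb Z_q$. Each scenario has its own $q$ products $(k,j,t,i)$, $i\in\mathbb Z_q$. Such a product has demand $T_{k,i+t}$ in its own scenario and demand $0$ in all others. Its order is

$$x_{k,j,t,i}=H_{k,i+t}\,(1-u_{ji}),\qquad\text{where }H_{k,i}:=\frac{T_{k,i}}{1-a_k}.$$

Let $H:=\max H_{k,i}$, and let $n$ be the number of products. Give every product unit shortage cost $1$ and unit excess cost $\tau/(nH)$. The excess cost is then at most $\tau$ in every scenario. The shortage cost in scenario $(k,j,t)$ is

$$\sum_iT_{k,i+t}\,\frac{[u_{ji}-a_k]^+}{1-a_k}.\tag{13}$$

Each fraction is at most $u_{ji}$, and the rows of $u$ sum to $1$. So (13) never exceeds $\max_lZ'_l$.

⟨⟨ **case 1.** yes ⟩⟩ If row $j$ has its one in column $i(j)$, then (13) equals $T_{k,i(j)+t}$. As $k$ and $t$ are uniform, this has exactly the distribution of $Z'$.

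⟨⟨ **case 2.** no ⟩⟩ By (12), the value (13) differs from $Z_k$ by at most $H\sum_i|u_{ji}-1/q|$. By (11), the average of this bound over $j$ is at most $4Hq\tau$.

The constants $H$ and $q$ do not depend on $\tau$, so the errors can again be made arbitrarily small. The two constructions establish the following.

**Proposition 4.2** *Let $\kappa\ge1$ be rational or $\infty$, and fix $Z\preceq_\kappa Z'$ and $\delta>0$. For instances of $\mathrm{NV}_\kappa$, even with the same unit costs for all products, it is NP-hard to distinguish:*

*(yes) some feasible order has a cost vector $\delta$-close to $Z'$;*

*(no) every feasible order has a cost vector $\delta$-close to $Z$.*

We can now state the main result.

**Proposition 4.3** *Let $\kappa\ge1$ be rational or $\infty$, let $\rho$ satisfy Assumption 2.1, and consider Problem (1) on $\mathrm{NV}_\kappa$.*

*(i) If $1\le\gamma<\Gamma_\kappa(\rho)$, there is no $\gamma$-approximation unless P = NP.*

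*(ii) If $\gamma>\Gamma_\kappa(\rho)$ and Assumption 2.2 holds, there is a $\gamma$-approximation.*

**Proof.** Part (ii) is Corollary 3.2 and Proposition 3.3.

For (i), choose $Z\preceq_\kappa Z'$ with $\rho(Z)>\gamma\rho(Z')$. By Assumption 2.1, there is $\delta>0$ such that $\rho(Y)>\gamma\rho(Y')$ whenever $Y$ is $2\delta$-close to $Z$ and $Y'$ is $\delta$-close to $Z'$.

Run a $\gamma$-approximation on an instance of Proposition 4.2. In the yes-case, the cost vector of its output cannot be $2\delta$-close to $Z$. In the no-case, it is $\delta$-close to $Z$. These outcomes can be told apart in polynomial time, because an optimal coupling with a fixed rational approximation of $Z$ is found by sorting. □

**Corollary 4.4** *Suppose that P ≠ NP and that $\rho$ satisfies Assumptions 2.1 and 2.2.*

*(i) For finite $\kappa$, Problem (1) has an approximation scheme on $\mathrm{NV}_\kappa$ if and only if $Z\le Z'$ implies $\rho(Z)\le\rho(Z')$.*

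*(ii) It has one on $\mathrm{NV}_\infty$ if and only if $Z\preceq_\infty Z'$ implies $\rho(Z)\le\rho(Z')$.*

**Proof.** A scheme exists exactly when $\Gamma_\kappa(\rho)=1$. This gives (ii) and the "if" part of (i).

Conversely, let $\Gamma_\kappa(\rho)=1$ and $Z\le Z'$, and suppose first that $r:=\min_kZ_k>0$. Divide the segment from $Z$ to $Z'$ into steps which change no entry by more than $r$. Each step satisfies (2), so $\rho(Z)\le\rho(Z')$. The case $r=0$ follows by continuity. □

### 4.3 Thresholds of Familiar Criteria

**a) Mean-Deviation Models** For these models, the lower bound holds on much simpler instances.

**Proposition 4.5** *Let $\rho$ satisfy Assumption 2.1, and suppose that $\rho(Y+t)\ge\rho(Y)$ for all $Y$ and all constants $t\ge0$. Let $\gamma\ge1$, and suppose that $\rho(Z)>\gamma\,\rho(\max\{Z,c\})$ for some $Z$ and $c>0$. Fix any rational $E,U>0$. Unless P = NP, Problem (1) has no $\gamma$-approximation, even when all products have unit costs $E$ and $U$, all products have the same demand in each scenario, and $X$ is given by capacity constraints.*

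**Proof.** By continuity, take $Z$ and $c$ rational. Apply Proposition 4.1 with $\theta=U/(E+U)$, and put $h:=c/(U(1-\theta))$. For $u\in P$, the orders are $hu_{ji}/(mq)$. The common demand in scenario $k$ is $(h\theta+Z_k/U)/(mq)$. The cost of one product is $U(\xi-x)+(E+U)[x-\xi]^+$, so

$$\mathcal Q(x,\xi_k)=Z_k+Uh(\theta-\operatorname{avg}u)+(E+U)\operatorname{avg}\,[h(u-\theta)-Z_k/U]^+.$$

In the yes-case, the 0-1 matrix gives $Z_k+[c-Z_k]^+=\max\{Z_k,c\}$.

In the no-case, the last term lies in $[0,2(E+U)h\tau]$. The middle term is independent of $k$ and is at least $-2Uh\tau$. Thus every feasible cost vector is a nonnegative constant plus a nonnegative vector within $2(E+U)h\tau$ of $Z$.

For small $\tau$, every vector of this form, even with twice that tolerance, has value greater than $\gamma\rho(\max\{Z,c\})$. So the output of a $\gamma$-approximation distinguishes the two cases. □

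**Corollary 4.6** *Let $\rho$ satisfy Assumption 2.1. Suppose that it is convex and positively homogeneous, and that $\rho(Z+t)=\rho(Z)+t$ for $t\ge0$. Then, for every $\kappa\le\infty$,*

$$\Gamma_\kappa(\rho)=G:=\sup\{\rho(Z)\mid Z\text{ is a 0-1 vector}\}.\tag{14}$$

*Every ratio $1\le\gamma<G$ is NP-hard to attain on the instances of Proposition 4.5, even when the common demand takes only two values.*

**Proof.** For a 0-1 vector $Z$, the pair $(Z,\max\{Z,1\})$ satisfies (3), and satisfies (2) with $r=1$. Its second member has value $1$. This gives $\Gamma_\kappa(\rho)\ge G\ge1$, and Proposition 4.5 gives the last claim.

Conversely, let $G<\infty$ and $Z\preceq_\kappa Z'$. Then (3) holds. By (5) and Birkhoff's theorem, $\max\{Z,c\}$ is a convex combination of permutations of $Z'$, so $\rho(\max\{Z,c\})\le\rho(Z')$. Convexity on the cube $[0,c]^K$ gives $\rho(\min\{Z,c\})\le cG$. Therefore

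$$\rho(Z)\le\rho([Z-c]^+)+cG\le G\big(\rho([Z-c]^+)+c\big)=G\rho(\max\{Z,c\})\le G\rho(Z').\qquad\square$$

If a fraction $p$ of the entries of a 0-1 vector are ones, then $\mathbb E+\lambda\sigma$ has value $p+\lambda\sqrt{p(1-p)}$. Its maximum is $(1+\sqrt{1+\lambda^2})/2$, about $1.207$ for $\lambda=1$. With the absolute deviation the value is $p+2\lambda p(1-p)$, whose maximum appears in Table 1.

For $\sigma$ alone, and for $\mathbb E+\lambda\sigma^2$ with $\lambda>0$, apply Proposition 4.5 to $Z=(0,c)$ with $c$ large. It excludes every constant ratio.

Corollary 4.6 has a direct meaning for the formulation of [9]. Substituting $\rho$ for the CVaR there, with the same variables for excess and shortage, gives the convex program

$$\min\{\rho(z)\mid z\ge\mathcal Q(x),\ x\in X\}.$$

This is only a relaxation, since it may record costs which are not incurred ([18]). The related truncation $\max\{Z,c\}$ also underlies the monotone mean-variance preferences of [12]. An optimal solution nevertheless satisfies

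$$\rho(\mathcal Q(x))\le G\rho(z)\le G\min_{x'\in X}\rho(\mathcal Q(x')).$$

So for all criteria of Corollary 4.6, this substitution already has a worst-case ratio that no polynomial-time method can improve, unless P = NP.

**b) Value-at-Risk** For rational $\beta\in(0,1)$, the $\beta$-VaR is $\min\{\alpha\mid\mathbb P\{Z\le\alpha\}\ge\beta\}$. It violates Assumption 2.1, so we treat it directly. It is monotone and homogeneous, and Proposition 3.1 gives an approximation scheme for every finite $\kappa$.

For $\kappa=\infty$, choose $K$ with $1/K<1-\beta$. Apply Proposition 4.2 to $Z=(1,\dots,1)$ and $Z'=(K,0,\dots,0)$. By Markov's inequality, the optimal VaR is at most $\delta/(1-\beta-1/K)$ in the yes-case and at least $1-\delta/\beta$ in the no-case. Hence no constant ratio is attainable unless P = NP.

**c) Rank-Dependent Criteria** Let $\rho_g(Z):=\int_0^\infty g(\mathbb P\{Z>t\})\,dt$, where $g$ is continuous and nondecreasing with $g(0)=0$ and $g(1)=1$. Suppose that Assumption 2.2 (ii) holds. The criterion is monotone and homogeneous, so its threshold is $1$ for finite $\kappa$. With $\hat g$ the least concave majorant of $g$, we have

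$$\Gamma_\infty(\rho_g)=\sup_{0<p\le1}\frac{\hat g(p)}{g(p)},$$

where a zero denominator gives $\infty$.

Indeed, $\rho_{\hat g}$ is a nonnegative combination of the $S_j$. So (3) implies $\rho_g(Z)\le\rho_{\hat g}(Z)\le\rho_{\hat g}(Z')$, which gives the upper bound.

For the lower bound, take rationals $0\le p_1<p_2\le1$ and $w\in[0,1]$, and put $p=(1-w)p_1+wp_2$. Let $Z'$ be a 0-1 vector of mean $p$. Let $Z$ take the values $1,w,0$ with probabilities $p_1,\ p_2-p_1,\ 1-p_2$. Then $Z\preceq_\infty Z'$, $\rho_g(Z')=g(p)$ and $\rho_g(Z)=(1-w)g(p_1)+wg(p_2)$. The supremum of the last expression for fixed $p$ is $\hat g(p)$, and continuity extends the bound to irrational $p$.

Table 1: Infimum of Polynomial-Time Approximation Ratios for Problem (1), Assuming P ≠ NP

| criterion of the total cost | $\kappa<\infty$ | $\kappa=\infty$ |
|---|---|---|
| CVaR (solved exactly in [9]) | $1$ | $1$ |
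| VaR | $1$ | $\infty$ |
| rank-dependent $\rho_g$ | $1$ | $\sup\hat g/g$ |
| mean + $\lambda$ standard deviation | $(1+\sqrt{1+\lambda^2})/2$ | $(1+\sqrt{1+\lambda^2})/2$ |
| mean + $\lambda$ absolute deviation, $0\le\lambda\le1/2$ | $1$ | $1$ |
| mean + $\lambda$ absolute deviation, $\lambda>1/2$ | $(1+2\lambda)^2/(8\lambda)$ | $(1+2\lambda)^2/(8\lambda)$ |
| mean + $\lambda$ variance, $\lambda>0$ | $\infty$ | $\infty$ |

## 5 Concluding Remarks

We have determined how well the constrained news-vendor problem can be approximated under any criterion of the total cost that satisfies Assumptions 2.1 and 2.2. The two difficulties noted by Gotoh and Takano turn out to be of different kinds. A lack of monotonicity always costs at least a constant factor, unless P = NP. A lack of convexity alone leaves an approximation scheme when the cost ratios are bounded. When they are unrestricted, LPs with several CVaR constraints approach the best possible ratio for every such criterion.

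The results have three limitations. First, the lower bounds use a growing number of constraints, and we make no hardness claim for the unconstrained problem or for a single budget. Second, the net loss can change sign, so we have not studied ratios for it. Proposition 3.1 does imply that the profit of any order is matched in each scenario up to $\varepsilon$ times its total cost in that scenario. Third, the list of Section 3.1 is far too long for practical use. Whether the VaR admits a substantially faster scheme for bounded cost ratios remains open.
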